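\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}[lemma]{Definition}
\newcommand{\G}{\mathsf{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}

\title{How much space does it take to find a planted clique, wherever it is hidden?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mardia showed that a clique of size $k\ge C\sqrt n$, planted at a random location in $\G(n,\frac12)$, can be recovered in $O((\log^* n-\log^*\frac{k}{\sqrt n})\log n)$ bits of space. We strengthen this theorem. Let $D=\log^* n-\log^*\max\{k/\sqrt n,\log^* n\}$. We give a deterministic algorithm with the following guarantees.
\begin{enumerate}
\item It uses $(D+O(1))\log n$ bits for every $k\ge \sqrt n\,2^{-0.49\log^* n}$. This range includes cliques of size $o(\sqrt n)$.
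\item It finds a maximum clique even if an adversary places the clique after seeing the graph.
\item For a random location, it fails with probability at most $3nk2^{-k}$. This is optimal up to a polynomial factor.
\end{enumerate}
We do not reach $O(\log n)$ space at $k=\Theta(\sqrt n)$, but we prove two results about that question. Polynomials need tree-depth at least $D-2$ to distinguish planted from unplanted graphs as well as a recovery algorithm does. Also, logspace recovery is equivalent to logspace detection if both must have error at most the reciprocal of an iterated logarithm.
\end{abstract}

\section{Introduction}

In the planted clique problem, $k$ vertices of a random graph $\G(n,\frac12)$ are joined into a clique, and we must detect or find them. Polynomial time algorithms are known for $k=\Omega(\sqrt n)$ \cite{AKS}, but the standard recovery algorithms store polynomially many bits.

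Mardia \cite{Mar} asked how little memory is enough. For a large constant $C$ and $k\ge C\sqrt n$, counting edges solves detection with constant error in $O(\log n)$ bits. For recovery in the same range, Mardia's main theorem gives a deterministic algorithm using $O(L\log n)$ bits, where $L=\log^* n-\log^*(k/\sqrt n)$. It is a recursion with $2L+3$ levels, and a level stores a vertex name and two counters. Its failure probability is $O(n^{-\log k})$, and it relies on the clique being placed at random. We know of no later improvement of this space bound. We consider the following question.

\begin{quote}
\emph{How many vertex names must a recovery algorithm keep in memory, and does it matter where the clique is placed?}
\end{quote}

\textbf{Recovery:}

Throughout the paper, let
\[
\rho=\max\{k/\sqrt n,\ \log^* n\},\qquad D=\log^* n-\log^*\rho .
\]
Then $D\le L$. Here is our main result, stated formally as Theorem~\ref{thm:main}.

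\begin{quote}
Let $k\ge\log^{16}n$. There is a deterministic algorithm using at most
\begin{equation}\label{eq:space}
(D+O(1))\log n+\max\Big\{0,\ \log\frac{n}{k^2}-0.99\log^* n\Big\}\cdot\log\frac nk
\end{equation}
bits with the following property. For all but an $n^{-2k}$ fraction of $n$-vertex graphs, and for \emph{every} way of planting a $k$-clique in the graph, it outputs a maximum clique.
\end{quote}

This improves the theorem of \cite{Mar} in four ways.
\begin{enumerate}
\item \emph{Location.} The clique may be placed by an unbounded adversary who has seen the graph. This is the model of Feige and Grinberg \cite{FG}, whose algorithm solves a semidefinite program. We solve it in logarithmic space whenever $k\ge\sqrt n\log^{(j)}n$ for a fixed $j$.
\item \emph{Space.} The leading constant is $1$. At $k=\Theta(\sqrt n)$ we use $(\log^* n-\log^*\log^* n+O(1))\log n$ bits.
\item \emph{Clique size.} The second term of \eqref{eq:space} vanishes for $k\ge\sqrt n\,2^{-0.49\log^* n}$. The usual route below $\sqrt n$ is to guess and store about $\log(n/k^2)$ clique vertices \cite{AKS}. In this range we avoid that cost.
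\item \emph{Reliability.} A randomly placed clique is recovered except with probability $3nk2^{-k}$. For $k<n$, every algorithm fails with probability at least $2^{-k-1}$.
\end{enumerate}
At $k=\Theta(\sqrt n)$ our saving in space over \cite{Mar} is a constant factor, and our running time is likewise $n^{O(\log^* n)}$. We do not settle the question from \cite{Mar} of whether $O(\log n)$ bits suffice there.

\textbf{Detection:}

Two further results bear on that question. Tree-depth measures how many nested loops over vertices are needed to count copies of a pattern. Theorem~\ref{thm:lower} shows that a polynomial, of any degree, needs tree-depth at least $D-2$ to distinguish planted from unplanted graphs as well as a recovery algorithm does. This agrees with the first term of \eqref{eq:space} up to a constant number of vertex names. It is a statement about polynomials, so it is only evidence about general algorithms.

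Theorem~\ref{thm:equiv} applies to all algorithms. It shows that logspace recovery and logspace detection at $k=\Theta(\sqrt n)$ are equivalent, provided that both are required to have error at most $1/\log^{(j)}n$ for some fixed $j$.

\textbf{Open Problem:} Is there a logspace test for cliques of size $C\sqrt n$ whose error tends to zero?

\subsection{Related Work}

\textbf{Recovery Algorithms:} Degrees reveal a randomly placed clique when $k\ge C\sqrt{n\log n}$ \cite{Kuc}. Repeated filtering by degrees reaches $k=C\sqrt n$ \cite{DGP}. Mardia \cite{Mar} combined this with the sharper thresholds of \cite{MAC} and evaluated the filter recursively on disjoint blocks of vertices. Our algorithm is built on that recursion. Kunisky and Mao \cite{KM} recently improved the running time for $k=\Theta(\sqrt n)$ by counting signed subgraphs of bounded treewidth. They also treat an arbitrary location fixed before the graph is drawn.

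\textbf{Adversarial Models:} Feige and Grinberg \cite{FG} find a maximum clique under adversarial placement in time $n^{O(\log(1/\varepsilon))}$ when $k\ge\varepsilon\sqrt n$. Our completion routine follows their final reduction to a small vertex cover problem, and carries it out in logarithmic space. Correlating rows of the signed adjacency matrix with rows of guessed clique vertices is a known device for semirandom planted clique; see \cite{BBKS}.

\textbf{Detection versus Recovery:} Alon et al.\ \cite{AAK} reduce recovery to detection by testing the non-neighbourhood of each vertex. This requires a test with error $o(1/n)$. Theorem~\ref{thm:equiv} uses their reduction to start a filter, which allows far larger error. Hirahara and Shimizu \cite{HS} prove equivalences between search and decision versions of the planted clique conjecture for polynomial time. Theorem~\ref{thm:lower} adapts the low-degree method \cite{Hop}. The connection between bounded tree-depth and logarithmic space is known from homomorphism problems \cite{CM}.

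\subsection{Notation and Problem Definition}

Logarithms are to base $2$, and $\log^{(j)}$ is the $j$-fold iterate, $j\geq1$. We set $\log^*x=0$ for $x\le1$ and $\log^*x=1+\log^*(\log x)$ otherwise. We assume that $n$ is sufficiently large and that $\log^{16}n\le k\le n$. Put
\[
\ell=\lceil\log n\rceil,\qquad M=k\ell^6 .
\]

\begin{definition}[Planted graphs]
Let $G_0\sim\G(n,\frac12)$ be a uniformly random graph on $[n]$. For a $k$-set $K\subseteq[n]$, let $G_K$ be $G_0$ with all pairs inside $K$ added as edges. When $K$ is uniform and independent of $G_0$, the law of $G_K$ is denoted $\G(n,\frac12,k)$.
\end{definition}

\begin{definition}[Recovery]
The input is $G_K$ and $k$. Under \emph{random placement}, $G_K\sim\G(n,\frac12,k)$ and the goal is to output $K$. Under \emph{adversarial placement}, $K$ is an arbitrary function of $G_0$ and the goal is to output a maximum clique of $G_K$.
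\end{definition}

The second goal follows \cite{FG}. An adversary can place $K$ inside the neighbourhood of another vertex, so $K$ itself need not be identifiable.

Let $W_{vw}$ be $1$ on edges of $G_0$ and $-1$ on non-edges, with $W_{vv}=0$. Write $W(X,Y)=\sum_{v\in X,w\in Y}W_{vw}$ and $W(v,Y)=W(\{v\},Y)$. Let $A$ be the corresponding matrix of $G_K$, but with $A_{vv}=1$. We call $G_0$ \emph{balanced} if
\begin{equation}\label{eq:bal}
|W(X,Y)|\le4(|Y|+k)\sqrt{|X|\ell}\qquad\text{for all }X,Y\subseteq[n]\text{ with }|X|\le k.
\end{equation}

\subsection{Our Techniques}

The filter of \cite{Mar} defines sets $V_1,V_2,\dots$ in disjoint blocks. A vertex enters $V_{t+1}$ if it has unusually many neighbours in $V_t$. If $V_t$ has $m$ vertices and $\kappa$ of them are in the clique, an outside vertex passes with probability $\exp(-\Omega(\kappa^2/m))$. Each round therefore roughly exponentiates the ratio $\kappa^2/m$. Membership is recomputed on demand, so the memory holds a stack with one vertex per round. We change four things.

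\textbf{A seed against the adversary.} An adversary can choose clique vertices of unusually low degree. We therefore guess a clique vertex $s$, the \emph{seed}, and test $v$ with the sum $\sum_{w\in V_t}A_{sw}A_{wv}$. Different seeds see the same kind of signal, but nearly orthogonal noise. Spoiling $\ell^2$ candidate seeds is then an event of probability $\exp(-\Omega(k\ell^2))$, while the adversary has at most $n^k$ choices. One seed serves all the rounds.

\textbf{Using the stack twice.} To show that clique vertices pass the filter, it is enough to consider branches of the recursion whose entire stack lies in the clique. On those branches, the stack is a list of correctly guessed clique vertices. At the bottom of the recursion we restrict to the common neighbours of all but one of them. With $T$ rounds, this improves the starting ratio by about $2^T$ and uses no more memory. On the other branches, a cap on the size of each set keeps false positives rare.

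\textbf{Removing the counters.} Each level keeps its sums only modulo small primes, and recomputes them as needed. A level then costs one vertex name and $O(\log\log n)$ further bits.

\textbf{Completing from an impure set.} We stop filtering when a $1/\mathrm{polylog}(n)$ fraction of the set lies in the clique. Up to that point our estimates survive a union bound over all locations. The rest uses only \eqref{eq:bal}, which does not depend on the location.

\section{Algorithms}

\subsection{Model of Computation}

We use the model of \cite{Mar}. The input is read-only with random access, the output is write-only, and we count bits of working memory. Arithmetic on $O(\log n)$-bit integers takes $O(\log n)$ bits of scratch space. Algorithms halt and obey their space bounds on every input. Scratch space that is released before a recursive call is shared by all levels, so it is counted once.

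\subsection{Space bounded completion to a maximum clique}

\begin{quote}
\textbf{Algorithm 1: \textsc{Complete}.} The input is a graph $G$, the size $k$, and a membership procedure for a set $V$. Put $c=400\ell$.
\begin{enumerate}
\item Let $H=\{v:\sum_{w\in V}A_{vw}\ge k/(2\ell)\}$ and $F=\{v:\sum_{w\in H}A_{vw}\ge k/2\}$.
\item Let $J$ be the complement of $G[F]$, and let $C_1$ be its set of vertices of degree greater than $c$. Let $J'$ be $J-C_1$ with isolated vertices removed. If $J'$ has more than $2c^2$ vertices, output $\emptyset$ and stop.
\item Give each edge of $J'$ weight $2^{-\lceil\log c\rceil}$. Call a vertex \emph{light} if its edges have total weight less than $\frac12$. For $\lceil\log c\rceil$ rounds, simultaneously double the weight of every edge with two light endpoints. Let $C_2$ be the vertices of $J'$ that are not light at the end.
\item Let $C=C_1\cup C_2$. If $|C|>5c$, output $\emptyset$ and stop. Otherwise, over all cliques $I\subseteq C$, output a largest set of the form
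\[
Q_I=I\cup\{v\in F\setminus C: v\text{ is adjacent to all of }I\}.
\]
\end{enumerate}
\end{quote}

Step 2 is Buss's kernel for vertex cover \cite{BG}. Step 3 is a standard fractional matching procedure; see, for example, \cite{GGK}.

\begin{lemma}[Completion]\label{lem:complete}
If membership in $V$ is decidable in $\Sigma$ bits, then \textsc{Complete} runs in $\Sigma+O(\log n)$ bits. Its output is always a clique. Suppose that $G_0$ is balanced, $G=G_K$, $|V\cap K|\ge k/\ell$ and $|V|\le M$. Then the output is a maximum clique of $G$.
\end{lemma}

\begin{proof}
\textbf{Space usage:} None of the sets is stored. Membership in each of $H$, $F$, $C_1$ and $J'$ takes a constant number of counters and calls to the preceding procedures. Only one call to the procedure for $V$ is active at a time.

Name the vertices of $J'$ by their ranks, which have $O(\log\log n)$ bits. An adjacency query on two ranks is answered in $\Sigma+O(\log n)$ bits, which are then released. A weight in Step 3 is computed by recursion on the round number. This recursion has $O(\log\log n)$ levels of $O(\log\log n)$ bits each. Finally, $I$ is stored as a mask of $5c=O(\log n)$ bits, indexed by rank in $C$.

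\textbf{Correctness:} Since $J'$ has maximum degree at most $c$, the total weight at each vertex starts at most $1$. It changes only while it is below $\frac12$, and at most doubles, so it stays at most $1$. If both endpoints of an edge were light at the end, the edge would have been doubled in every round. It would then have weight $1$, a contradiction. Hence $C$ is a vertex cover of $J$. So $F\setminus C$ is a clique, and so is every $Q_I$.

Now assume the additional hypotheses. If $v\in K\setminus H$, then $W(v,V\setminus K)\le-k/(2\ell)$. If $v\in H\setminus K$, then $W(v,V)\ge k/(2\ell)-1\ge k/(3\ell)$. Lemma~\ref{lem:bal}, with $\theta=k/(3\ell)$ and $q=6\ell^7$, gives
\[
|H\triangle K|\le1152\,\ell^{15}\le k/10 .
\]
Thus each $v\in F\setminus K$ has $W(v,K)\ge0.4k$. The same lemma, with $\theta=0.4k$ and $q=5$, gives $|F\setminus K|\le c$.

Let $Q$ be a maximum clique of $G$, and take $Y\subseteq Q$ of size $k$. Each $v\in Q\setminus K$ has $W(v,Y)\ge k-1\ge0.4k$, so again $|Q\setminus K|\le c$. Hence $|Q\cap K|\ge0.9k$. Every $v\in Q$ therefore has $\sum_{w\in K}A_{vw}\ge0.8k$, and so $\sum_{w\in H}A_{vw}\ge0.7k$. This shows that $Q\subseteq F$.

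The set $F\setminus K$ is a vertex cover of $J$ of size at most $c$. It must contain $C_1$, so $|C_1|\le c$. It also shows that $J'$ has at most $c^2$ edges, and that their total weight is at most $c$. Thus $J'$ has at most $2c^2$ vertices and $|C_2|\le4c$, so the algorithm does not stop early. Since $Q\subseteq Q_{Q\cap C}$, the output is a maximum clique.
\end{proof}

\subsection{Finding a set rich in clique vertices in small space}

A filter has three numerical parameters: an integer $T$ with $100\le T\le\log^* n+100$, a number $n_0=n2^{-g}\ge1$ with $g\ge0$ an integer, and an integer $x_1$ with $0\le x_1\le\ell$. They determine
\[
\kappa=\Big\lfloor\frac{k}{3T^2}\Big\rfloor,\qquad
m_t=\max\big\{M,\lceil72n_02^{-x_t}\rceil\big\},\qquad
x_{t+1}=\Big\lfloor\frac{\kappa^2}{8m_t}\Big\rfloor .
\]
The number $m_t$ is the size cap at level $t$. Note that $\kappa\ge k/(4T^2)\ge k/\ell$. Put
\[
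\gamma=\frac{k^2}{10^4T^4n_0},\qquad z_t=\frac{\gamma2^{x_t}}4 .
\]
We call the parameters \emph{admissible} if
\[
x_1\ge T,\qquad\gamma2^T\ge T^2,\qquad\log^*z_1\ge\log^* n-T+2 .
\]

\begin{lemma}[Size caps]\label{lem:caps}
For admissible parameters, $\kappa^2/m_t\ge8T^2$ for all $t\le T$, and $m_T=M$.
\end{lemma}

\begin{proof}
If $m_t=M$, then $\kappa^2/(8m_t)\ge k/(128T^4\ell^6)\ge\ell^2\ge T^2$. In particular $x_{t+1}\ge\ell^2$, so $m_{t+1}=M$ too.

If $m_t>M$, then $m_t\le73n_02^{-x_t}$, and hence
\begin{equation}\label{eq:ratio}
\frac{\kappa^2}{8m_t}\ge\frac{k^22^{x_t}}{16\cdot8\cdot73\,T^4n_0}\ge4z_t .
\end{equation}
Admissibility gives $z_1\ge T^2/4$. Whenever $m_t>M$ and $z_t\ge T^2/4$, we have $x_{t+1}\ge4z_t-1$, and so
\[
z_{t+1}\ge T^22^{-T}2^{4z_t-3}\ge2^{z_t}\ge z_t .
\]
By induction and \eqref{eq:ratio}, the first claim follows. If $m_T>M$, then all earlier caps exceed $M$, so $\log^*z_T\ge T-1+\log^*z_1>\log^* n$. But \eqref{eq:ratio} gives $z_T\le k\le n$, a contradiction.
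\end{proof}

The filter also uses disjoint \emph{blocks} $N_0,\dots,N_T\subseteq[n]$. Write $K_t=K\cap N_t$. A \emph{stack above level $t$} is a tuple $\bar u=(u_{t+1},\dots,u_T)\in N_{t+1}\times\dots\times N_T$. It is \emph{pure} if all its entries lie in $K$. The only stack above level $T$ is the empty one, which we omit from the notation. We write $v\bar u$ for $\bar u$ with $v$ prepended.

Suppose we are given a \emph{starting set} $V_1(\bar u)\subseteq N_1$ for each stack above level $1$. For a seed $s$, put $V_1(s,\bar u)=V_1(\bar u)$. For $1\le t<T$ and a stack $\bar u$ above level $t+1$, define
\begin{equation}\label{eq:filter}
V_{t+1}(s,\bar u)=\Big\{v\in N_{t+1}:\ |V_t(s,v\bar u)|\le m_t\ \text{ and }\sum_{w\in V_t(s,v\bar u)}A_{sw}A_{wv}\ge\frac\kappa2\Big\}.
\end{equation}
Call a set $V\subseteq N_t$ \emph{good} if $|V\cap K|\ge\kappa$ and $|V|\le m_t$.

\begin{lemma}[Filtering]\label{lem:filter}
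Fix admissible parameters, the set $K$, the blocks and the starting sets. Suppose that $|K_t|\ge k/(3T)$ and $|N_t\setminus K|\le6n_0$ for $0\le t\le T$, and that $V_1(\bar u)$ is good for every pure $\bar u$. Let the entries of $W$ on $N_0\times N_t$ and $N_t\times N_{t+1}$, for $1\le t<T$, be independent uniform signs. Then, except with probability $\exp(-k\ell^2/31)$, there is a seed $s\in K_0$ for which $V_T(s)$ is good.
\end{lemma}

\begin{proof}
Fix a set $R\subseteq K_0$ of $r=\ell^2$ candidate seeds. In round $t$ we reveal the entries on $N_0\times N_t$, and then those on $N_t\times N_{t+1}$. All sets at level $t$ are determined before round $t$. In Steps 1--3 we fix $t$ and a pure stack $\bar u$ above level $t+1$, and condition on the earlier rounds. The tail bounds used are those of Lemma~\ref{lem:tails}.

\textbf{Step 1: Different seeds give nearly orthogonal vectors.}
For $s\in R$ and $v\in K_{t+1}$, define a vector $y_{s,v}$ indexed by $N_t\setminus K$. If $|V_t(s,v\bar u)|>m_t$, it is zero. Otherwise $y_{s,v}(w)=W_{sw}$ for $w\in V_t(s,v\bar u)\setminus K$, and its other coordinates are zero. Thus $\|y_{s,v}\|^2\le m_t$.

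For $s\ne s'$, the inner product $\langle y_{s,v},y_{s',v}\rangle$ is a sum of at most $m_t$ independent signs. It exceeds $m_t/r$ with probability at most
\[
\exp\big(-m_t/(2r^2)\big)\le\exp(-k\ell^2/2).
\]
Condition on the entries on $N_0\times N_t$, and suppose that none of these inner products exceeds $m_t/r$. Then for all $v\in K_{t+1}$ and $R'\subseteq R$,
\begin{equation}\label{eq:orth}
\Big\|\sum_{s\in R'}y_{s,v}\Big\|^2\le|R'|m_t+|R'|^2m_t/r\le2|R'|m_t .
\end{equation}

\textbf{Step 2: Few pairs have large negative noise.}
Call $(s,v)\in R\times K_{t+1}$ \emph{unlucky} if $\sum_wy_{s,v}(w)W_{wv}<-\kappa/2$. Fix a nonempty set $B$ of pairs. If all of them are unlucky, then
\[
\sum_{v,w}\Big(\sum_{s:(s,v)\in B}y_{s,v}(w)\Big)W_{wv}<-|B|\kappa/2 .
\]
By \eqref{eq:orth}, the squared coefficients on the left sum to at most $2|B|m_t$. By Lemma~\ref{lem:caps}, the probability of this event is at most
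\[
\exp\big(-|B|\kappa^2/(16m_t)\big)\le\exp(-|B|T^2/2).
\]
Take a union bound over all $B$ with $|B|\ge r|K_{t+1}|/(4T)$. The probability that at least a $1/(4T)$ fraction of the pairs is unlucky is at most
\[
2^{r|K_{t+1}|}\exp(-r|K_{t+1}|T/8)\le\exp(-r|K_{t+1}|T/10)\le\exp(-k\ell^2/30).
\]

\textbf{Step 3: Few outside vertices pass.}
Fix $s\in R$, with the same conditioning. Whether $v\in N_{t+1}\setminus K$ enters $V_{t+1}(s,\bar u)$ depends only on the entries between $v$ and $N_t$, so these events are independent. Because of the size cap in \eqref{eq:filter}, each has probability at most $\exp(-\kappa^2/(8m_t))\le2^{-x_{t+1}}$. The expected number of such vertices that pass is at most $6n_02^{-x_{t+1}}\le m_{t+1}/12$. Hence, except with probability $2^{-M/2}$,
\[
|V_{t+1}(s,\bar u)|\le k+m_{t+1}/2\le m_{t+1}.
\]

\textbf{Step 4: One seed survives every round.}
Over all choices of $t$, stack and vertices, Steps 1--3 involve at most $3Tn^{T+3}=\exp(O(\ell^2))$ bad events. Each contributes at most $\exp(-k\ell^2/30)$ to a union bound. So none occurs, except with probability $\exp(-k\ell^2/31)$. Assume that none does.

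Let $\beta_t$ be the maximum, over pure stacks $\bar u$ above level $t$, of the fraction of $s\in R$ for which $V_t(s,\bar u)$ is not good. By hypothesis $\beta_1=0$.

Fix a pure stack $\bar u$ above level $t+1$. Call $(s,v)\in R\times K_{t+1}$ \emph{lost} if it is unlucky or $V_t(s,v\bar u)$ is not good. At most a $\beta_t+1/(4T)$ fraction of the pairs is lost. For any other pair,
\[
\sum_{w\in V_t(s,v\bar u)}A_{sw}A_{wv}=|V_t(s,v\bar u)\cap K|+\sum_wy_{s,v}(w)W_{wv}\ge\kappa/2,
\]
so $v\in V_{t+1}(s,\bar u)$.

If $V_{t+1}(s,\bar u)$ is not good, then by Step 3 it has fewer than $\kappa\le|K_{t+1}|/T$ clique vertices. In that case more than a $1-1/T$ fraction of the pairs with first entry $s$ is lost. Therefore
\[
\beta_{t+1}\le\frac{\beta_t+1/(4T)}{1-1/T},
\qquad\text{and so}\qquad
\beta_T\le\frac{T-1}{4T}\Big(1+\frac1{T-1}\Big)^{T-1}\le\frac e4<1 .\qedhere
\]
\end{proof}

We next implement \eqref{eq:filter}. The way we read off a sign from residues follows Dietz, Macarie and Seiferas \cite{DMS}.

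\begin{lemma}[One vertex name per level]\label{lem:impl}
Suppose that membership in the blocks and starting sets is decidable in $O(\log n)$ bits, given read access to the stack. Then membership in $V_T(s)$ is decidable in $(T+O(1))\log n$ bits.
\end{lemma}

\begin{proof}
Keep registers $u_1,\dots,u_T$ of $\ell$ bits each, readable by all levels. Level $t+1$ decides whether $u_{t+1}\in V_{t+1}(s,(u_{t+2},\dots,u_T))$. It first checks that $u_{t+1}\in N_{t+1}$. Each of the two conditions in \eqref{eq:filter} has the form $X\ge0$, where $X$ is an integer and $|X|\le n^2$. For a prime $p=O(\log n)$, we compute $X\bmod p$ by letting $u_t$ run over $[n]$ and calling level $t$. Apart from $u_t$, this keeps only $O(\log\log n)$ bits across calls. Quantities such as $m_t$ and $\kappa$ are recomputed in shared scratch space.

It remains to find the sign of $X$. Let $p_1,\dots,p_b$ be the shortest initial list of primes whose product $P$ exceeds $12n^2$. Each $p_i$ is $O(\log n)$. Let $c_i$ be the inverse of $P/p_i$ modulo $p_i$. By the Chinese remainder theorem, every integer $Y$ satisfies
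\[
\frac YP\equiv\sum_{i=1}^b\frac{(c_iY)\bmod p_i}{p_i}\pmod1 .
\]
Adding the terms one at a time to $O(\log\log n)$ bits of precision gives $Y/P$ modulo $1$ to within $0.01$.

Apply this to $Y_i=2^i(2X+1)$ for $i=0,1,\dots$, taking the estimate $\xi_i$ in $[-\frac12,\frac12)$. Stop at the first $i$ with $|\xi_i|\ge\frac18$. We claim that $|Y_i/P|\le0.27$ at every index reached. This holds for $i=0$. If it holds at $i$, there is no wrap-around, so $|\xi_i-Y_i/P|\le0.01$. If we then continue, $|Y_i/P|\le0.135$, and the claim holds at $i+1$.

Since $|Y_i|\ge2^i$, we stop at some $i=O(\log n)$. At that point $\xi_i>0$ exactly when $X\ge0$. So a level keeps $\ell+O(\log\log n)$ bits across its calls. As $T=O(\log^* n)$, the total, including scratch space, is $T\log n+O(\log n)$.
\end{proof}

We now choose the parameters. Let $\tau=\log^* n+100$ and $T=x_1=D+100$. Let $g\ge0$ be the least integer with
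\begin{equation}\label{eq:g}
2^{g+T}k^2\ge10^4\tau^6n,
\end{equation}
and put $n_0=n2^{-g}$. Let $p$ be the least prime greater than $n$. All these numbers are computable in $O(\log n)$ bits.

\begin{quote}
\textbf{Algorithm 2: \textsc{Recover}.} A \emph{guess} consists of a seed $s\in[n]$, two residues $a,b$ modulo $p$, and a set $S$ of $g$ vertices whose names differ by at most $2gn/k$. For each guess, do the following.
\begin{enumerate}
\item Let $h(v)=((av+b)\bmod p)\bmod(T+1)$. Let $N_t$ be the set of $v\notin S$ that are adjacent to all of $S$ and have $h(v)=t$.
\item Let $V_1(u_2,\dots,u_T)$ be the set of vertices in $N_1$ adjacent to all of $u_3,\dots,u_T$.
\item Compute the size of the output of \textsc{Complete} on $V_T(s)$.
\end{enumerate}
Record the largest size found. Then run through the guesses again, and output the first clique of that size.
\end{quote}

Step 2 leaves out $u_2$ so that the edges between $N_1$ and $N_2$ are still unused in the first round.

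\begin{theorem}\label{thm:main}
Let $n$ be sufficiently large and $\log^{16}n\le k\le n$. The deterministic algorithm \textsc{Recover} uses at most
\[
(D+O(1))\log n+\max\Big\{0,\ \log\frac n{k^2}-0.99\log^* n\Big\}\cdot\log\frac nk
\]
bits of space, where the $O(1)$ is an absolute constant.
\begin{enumerate}
\item With probability at least $1-n^{-2k}$ over $G_0$, it outputs a maximum clique of $G_K$ for every $k$-set $K$.
\item On $\G(n,\frac12,k)$, it outputs $K$ with probability at least $1-3nk2^{-k}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{Parameters:} By \eqref{eq:g} and $T\le\tau$, we have $\gamma2^T\ge\tau^2\ge T^2$. Since $T\ge100$, we also have $\gamma2^T\ge4k^2/n$. Thus $z_1\ge\max\{\tau^2/4,k^2/n\}\ge\rho$, so $\log^*z_1\ge\log^* n-D$. The parameters are therefore admissible. If $g\ge1$, minimality of $g$ gives $n_0\ge k^2/\tau^6\ge M$. In particular $g\le\log n$.

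If $k/\sqrt n\ge\tau^3$, then $g=0$. Otherwise $D\ge\log^* n-\log^*(\tau^3)$, so $D-6\log\tau\ge0.99\log^* n$ for large $n$. In both cases
\begin{equation}\label{eq:gbound}
g\le\max\{0,\ \log(n/k^2)-0.99\log^* n\}.
\end{equation}

\textbf{Space usage:} Store $S$ as its least element followed by its gaps. Divide each gap by $2^{\lceil\log(n/k)\rceil}$, and write the remainder in binary and the quotient in unary. The quotients sum to at most $2g$. So a guess takes $g\log(n/k)+O(\log n)$ bits, and any element of $S$ can be decoded in $O(\log n)$ bits. We enumerate the guesses by running through all strings of this length and skipping invalid ones. (Guessing within a short interval is a version of the Tur\'an-type construction described in \cite{KM}.)

By Lemmas~\ref{lem:impl} and~\ref{lem:complete}, the rest of the algorithm takes $(T+O(1))\log n$ bits. Together with \eqref{eq:gbound}, this proves the space bound.

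\textbf{Correctness:} Fix $K$. We first choose $S$, $a$ and $b$ as functions of $K$ alone. If $g=0$, take $S=\emptyset$. Otherwise the sorted list of $K$ contains at least $k/(2g)$ disjoint runs of $g$ consecutive elements. One of them spans at most $2gn/k$; let it be $S$.

For uniform $a$ and $b$, the values $h(v)$ are pairwise independent. For each $t$, the number of $v\in K\setminus S$ with $h(v)=t$ has mean at least
\[
(k-g)\Big(\frac1{T+1}-\frac1p\Big)\ge\frac{2k}{3T},
\]
and its variance is at most its mean. By Chebyshev's inequality, it is below $k/(3T)$ with probability at most $6T/k<1/(T+1)$. So we can fix $a$ and $b$ such that $|K_t|\ge k/(3T)$ for all $t$.

Reveal the entries of $W$ incident to $S$. They determine the blocks. If $g=0$, then $|N_t\setminus K|\le6n_0$ trivially. If $g\ge1$, the number of common neighbours of $S$ outside $K$ is binomial with mean at most $n_0$. Since $n_0\ge M$, the same bound holds for all $t$ except with probability $2^{-M}$.

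Next reveal the entries between $N_1$ and $N_3\cup\dots\cup N_T$. They determine the starting sets. For a pure stack $\bar u$, the set $V_1(\bar u)$ contains $K_1$. Its other members are common neighbours of the $g+T-2$ clique vertices in $S\cup\{u_3,\dots,u_T\}$. The number of such common neighbours in $[n]\setminus K$ is, unconditionally, binomial with mean at most $4n_02^{-T}\le m_1/12$. Hence the starting sets of all pure stacks are good, except with probability $n^T2^{-M/2}$.

None of the entries used in Lemma~\ref{lem:filter} has been revealed, so that lemma applies. Altogether, some guess gives a good $V_T(s)$, except with probability $\exp(-k\ell^2/32)$.

Take a union bound over the at most $n^k$ sets $K$, and use Lemma~\ref{lem:bal}. Except with probability
\[
n^k\exp(-k\ell^2/32)+n^{-3k}\le n^{-2k},
\]
the graph $G_0$ is balanced and every $K$ has such a guess. By Lemma~\ref{lem:caps}, a good $V_T(s)$ has at most $M$ vertices, of which at least $\kappa\ge k/\ell$ are in $K$. By Lemma~\ref{lem:complete}, that guess yields a maximum clique, and every other guess yields a clique. This proves the first claim. The second follows from the first and Lemma~\ref{lem:unique}.
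\end{proof}

\section{Recovery versus Detection}

\subsection{A lower bound on tree-depth}

A graph has \emph{tree-depth} at most $d$ if there is a rooted forest on its vertices, with at most $d$ levels, such that every edge of the graph joins a vertex to one of its ancestors. For a set $\alpha$ of vertex pairs, let $\chi_\alpha=\prod_{\{v,w\}\in\alpha}A_{vw}$. A function of the graph has tree-depth at most $d$ if it is a linear combination of the $\chi_\alpha$ for which $\alpha$ has tree-depth at most $d$. There is no restriction on its degree. For example, the edge count has tree-depth $2$.

Write $\E_0$ and $\E_1$ for expectation under $\G(n,\frac12)$ and $\G(n,\frac12,k)$. Given a recovery algorithm with success probability $\frac23$, let $f$ indicate that its output is a $k$-clique. Then $\E_1f\ge\frac23$ and $\E_0f^2\le n^k2^{-\binom k2}$. So $f$ satisfies
\begin{equation}\label{eq:adv}
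(\E_1f)^2\ge n\,\E_0f^2>0 .
\end{equation}

\begin{theorem}\label{thm:lower}
If a function of tree-depth at most $d$ satisfies \eqref{eq:adv}, then $d\ge D-2$ and $d>\log(n/k^2)-1$.
\end{theorem}

\begin{proof}
Let $\lambda=k^2/n$, and let $v(\alpha)$ be the number of vertices that $\alpha$ touches. The $\chi_\alpha$ are orthonormal under $\G(n,\frac12)$. Also $\E_1\chi_\alpha$ is the probability that all these vertices lie in $K$, which is at most $(k/n)^{v(\alpha)}$. By Cauchy--Schwarz and \eqref{eq:adv},
\[
n\le\sum_{\alpha\text{ of tree-depth}\le d}(k/n)^{2v(\alpha)} .
\]

We overcount the sets $\alpha$ by listing a forest, together with the set of ancestors to which each vertex is joined. We allow a label in $[n]$ to repeat, except among siblings or among roots. Give every vertex weight $(k/n)^2$. Let $Z_j$ be the total weight of such forests hanging below a path of $j$ ancestors. Each of the $n$ labels is either absent from the next level, or present with $2^j$ choices of edges and a forest below it. Hence
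\[
Z_d=1,\qquad Z_j=\big(1+(k/n)^22^jZ_{j+1}\big)^n\le\exp(\lambda2^jZ_{j+1}),\qquad Z_0\ge n .
\]
If $\lambda2^d\le\frac12$, downward induction gives $Z_j\le2$ for all $j$, a contradiction. This proves the second bound.

For the first, we may assume $d\le\log^* n\le\rho$. Let $\mu=\max\{2,\lambda2^d\}$ and $y_j=2\mu Z_j\ge4$. For $j<d$,
\[
y_j\le2\mu\,2^{y_{j+1}/2}\le y_{j+1}2^{y_{j+1}/2}\le2^{y_{j+1}} .
\]
Since $\rho\ge4$, we have $y_d\le2\rho^22^\rho\le2^{2^\rho}$. Therefore $\log^* n\le\log^*y_0\le d+2+\log^*\rho$.
\end{proof}

\subsection{An equivalence in logarithmic space}

\begin{theorem}\label{thm:equiv}
The following two statements are equivalent. In each, $C$ and $j$ are some constants, and the guarantee holds for all large $n$ and all $k\ge C\sqrt n$.
\begin{enumerate}
\item[(a)] There is a deterministic $O(\log n)$ space test, given only the graph, that errs with probability at most $1/\log^{(j)}n$ under each of $\G(n,\frac12)$ and $\G(n,\frac12,k)$.
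\item[(b)] There is a deterministic $O(\log n)$ space algorithm that, given $k$, recovers the clique in $\G(n,\frac12,k)$ except with probability $1/\log^{(j)}n$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textbf{From (b) to (a).} Run the recovery algorithm for every $k\ge C\sqrt n$, and accept if some output is a $k$-clique. This is checked in logarithmic space by recomputing the output as needed. An unplanted graph contains a clique this large with probability less than $1/n$.

\textbf{From (a) to (b).} For $k>n^{0.6}$ we have $D=O(1)$, and Theorem~\ref{thm:main} applies. So let $\max\{5C,1\}\sqrt n\le k\le n^{0.6}$. Put $T=j+100$ and $n_0=n$. Let $N_0,\dots,N_T$ be the first $T+1$ consecutive intervals of length $\lfloor n/(2T+2)\rfloor$, and let $Y$ be the last $\lfloor n/2\rfloor$ vertices. By Chebyshev's inequality, $|K_t|\ge k/(3T)$ for all $t$, except with probability $O(1/k)$.

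For $v\in N_1$, let $Y_v$ be the set of its non-neighbours in $Y$. For every stack, use the starting set
\[
V_1=\{v\in N_1:\text{the test declares }G[Y_v]\text{ unplanted}\}.
\]
Condition on whether $v\in K$, on $Y_v$, and on $k_v=|Y_v\cap K|$. If $v\in K$, then $G[Y_v]\sim\G(|Y_v|,\frac12)$. If $v\notin K$, then $G[Y_v]\sim\G(|Y_v|,\frac12,k_v)$. Given either case, $|Y_v|\ge n/5$ except with probability $O(1/k)$. Given the second, also $k_v\ge k/5\ge C\sqrt n$ except with probability $O(1/k)$. So in either case $v$ is misclassified with probability at most $\varepsilon=2/\log^{(j)}n$.

By Markov's inequality, except with probability $2\sqrt\varepsilon$, we have $|V_1\setminus K|\le\sqrt\varepsilon\,n$ and $|K_1\setminus V_1|\le\sqrt\varepsilon\,k$. Then $V_1$ is good for the choice $x_1=\lfloor\frac12\log(1/\varepsilon)\rfloor$.

These parameters are admissible for large $n$. Indeed, $x_1\to\infty$, and $\gamma\ge10^{-4}T^{-4}$ gives $\gamma2^T\ge T^2$. Also $z_1=\Omega(\varepsilon^{-1/2})\ge\log^{(j+1)}n$, so $\log^*z_1\ge\log^* n-j-1$.

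Given $K$, the set $V_1$ depends only on entries incident to $Y$. So Lemma~\ref{lem:filter} applies after conditioning on $K$ and those entries. The algorithm tries every seed and every $x_1\le\ell$, runs \textsc{Complete} on $V_T(s)$, and outputs a largest clique found. By Lemmas~\ref{lem:complete}, \ref{lem:caps}, \ref{lem:filter}, \ref{lem:bal} and~\ref{lem:unique}, the output is $K$ except with probability $2\sqrt\varepsilon+O(1/k)\le1/\log^{(j+1)}n$. Since $T$ is constant, the space is $O(\log n)$.
\end{proof}

\section{Auxiliary Lemmas}

We use the following standard forms of the Hoeffding and Chernoff bounds; see \cite{MU}.

\begin{lemma}\label{lem:tails}
If the $\epsilon_i$ are independent uniform signs, $\sum c_i^2\le\sigma^2$ and $x>0$, then $\Prob(\sum c_i\epsilon_i\ge x)\le\exp(-x^2/(2\sigma^2))$. If $X$ is a sum of independent Bernoulli variables and $x\ge6\,\E X$, then $\Prob(X\ge x)\le2^{-x}$.
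\end{lemma}

The next lemma says that, for every set, few vertices have an atypical degree into it.

\begin{lemma}\label{lem:bal}
The graph $G_0$ is balanced except with probability $n^{-3k}$. Suppose that it is balanced, that $q,\theta>0$, that $|Y|+k\le q\theta$, and that $16q^2\ell<k$. Then at most $16q^2\ell$ vertices $v$ have $W(v,Y)\ge\theta$, and at most $16q^2\ell$ have $W(v,Y)\le-\theta$.
\end{lemma}

\begin{proof}
Let $|X|=x\ge1$ and $|Y|=y\ge1$. Each unordered pair has coefficient at most $2$ in $W(X,Y)$, so the squared coefficients sum to at most $2xy$. Thus \eqref{eq:bal} fails for $(X,Y)$ with probability at most $2\exp(-4(y+k)\ell)\le2n^{-4(y+k)}$. For each $y$ there are at most $n^{k+y}$ such pairs with $x\le k$. The total is at most $\sum_{y\ge1}2n^{-3(y+k)}\le n^{-3k}$.

If the second assertion failed, we could take a set $X$ of $\lfloor16q^2\ell\rfloor+1\le k$ vertices deviating in the same direction. Then \eqref{eq:bal} would give $|X|\theta\le4q\theta\sqrt{|X|\ell}$. This means $|X|\le16q^2\ell$, a contradiction.
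\end{proof}

Finally, we record the usual first moment bound for uniqueness of the planted clique, together with a converse.

\begin{lemma}\label{lem:unique}
In $\G(n,\frac12,k)$, the set $K$ is the unique maximum clique except with probability $(2nk+1)2^{-k}$. If $k<n$, every algorithm fails to output $K$ with probability at least $2^{-k-1}$.
\end{lemma}

\begin{proof}
If $K$ is not the unique maximum clique, there is another $k$-clique. At most $(nk)^i$ sets of size $k$ have exactly $i$ vertices outside $K$. Each of them is a clique with probability $2^{-i(k-(i+1)/2)}$. The term $i=1$ contributes $2nk2^{-k}$. Since $k=\omega(\log n)$, the others contribute at most
\[
8(nk)^24^{-k}+\sum_{i\ge3}\big(nk2^{-(k-1)/2}\big)^i=o(2^{-k}).
\]

For the converse, the least vertex outside $K$ is adjacent to all of $K$ with probability $2^{-k}$. So with at least this probability the graph has more than one $k$-clique. Given the graph, $K$ is uniform among its $k$-cliques, so on such a graph any answer is wrong with probability at least $\frac12$.
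\end{proof}

\end{document}
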